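\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cby}{\dot{\boldsymbol{y}}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}
\newcommand{\PLT}{\textsc{PLT}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

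\title{On the approximability of the training cost\\ of probabilistic label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Probabilistic label trees (\PLT{}s) handle classification with a large number $m$ of labels by placing the labels at the leaves of a tree of classifiers. The time needed for training depends on the choice of the tree. \citet{BDG19} proved that minimizing the training cost is NP-hard, gave an $O(\log m)$ approximation, and asked whether this ratio is tight.

We show that it is tight up to lower-order factors. For every $\varepsilon>0$, there is no $(\log m)^{1-\varepsilon}$ approximation unless NP has quasi-polynomial time algorithms. There is no $\log m/(\log\log m)^{28}$ approximation unless NP has subexponential time algorithms. The reduction is deterministic, and both bounds hold even against algorithms running in quasi-polynomial time. On the positive side, we obtain the ratio $\varepsilon\log m+O_\varepsilon(1)$ in polynomial time, and $O(\log m\cdot\log\log\log m/\log\log m)$ in quasi-polynomial time. Under the second assumption, the best ratio achievable in quasi-polynomial time is therefore $\log m/(\log\log m)^{\Theta(1)}$. All these results also hold for the binary merging problem from databases.
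\end{abstract}

\section{Introduction}

When the number of labels is very large, it is too expensive to show every training example to a separate classifier for every label. Hierarchical softmax~\citep{MB05} and its multi-label generalization, probabilistic label trees~\citep{JDB16,WJK18}, avoid this by organizing the classifiers in a tree. An example is then used only along the paths to its relevant labels and in the siblings of the nodes on these paths. Labels that often occur together should thus be kept close to each other. \citet{BDG19} formalized the search for the cheapest tree. They proved that it is NP-hard and that a complete ternary tree is within a factor of about $3\log m/\log 3$ of the optimum.\footnote{Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.} That tree does not depend on the data at all, and they left open whether its ratio can be improved. To our knowledge, no better ratio and no constant-factor hardness of approximation have been obtained since.

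We show that, in the worst case, looking at the data helps very little. We recall the model (Section~\ref{sec:plt}) and bound the optimal cost in terms of the overlaps within small sets of labels (Section~\ref{sec:cost}). Our main result rules out the ratios $(\log m)^{1-\varepsilon}$ and $\log m/(\log\log m)^{28}$ under standard worst-case assumptions (Section~\ref{sec:hardness}). We then give an algorithm that makes the constant in front of $\log m$ arbitrarily small in polynomial time, and saves a factor of almost $\log\log m$ in quasi-polynomial time (Section~\ref{sec:apx}). Finally, we transfer both results to binary merging (Section~\ref{sec:merging}). The reduction is presented in Appendix~\ref{app:gap}.

Apart from~\citep{BDG19}, the closest work is that of \citet{GGGK15}, who proved NP-hardness and an $O(\log m)$ approximation for binary merging. Our reduction shows that it is hard to detect poorly expanding sets in a set system. Hardness results of this kind go back to the quasi-random PCP of \citet{Kho06}; see also~\citep{HS26}. We need two additional features. The poorly expanding sets must cover all labels, and in the negative case expansion must hold for sets that are superpolynomially larger than these. To get them we combine several known tools. We use the arithmetization and low-degree testing of \citet{BFL91}, with the certificate of vanishing on a cube used by \citet{BS08}. Obtaining a cover from zero knowledge is an idea of \citet{FK98}, and masking by random polynomials is standard in that area~\citep{BCGV16}. Lemma~\ref{lem:kt} is a version of the lossless expansion of multiplicity codes due to \citet{KT22}, and we follow their proof. The passage from consistent lists to one global function is in the spirit of~\citep{DM22,GK23}. Turning a spectral bound into lossless expansion by a local gadget follows~\citep{CRVW02,Gol23,CRT23}. The ingredient that we believe to be new is to evaluate the proof polynomials at the points $(\theta-\gamma)^s$ of the ring $\F_p[\theta]$. This makes lossless expansion available along all axes at once, with only a polynomial increase in the length of the symbols.

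\section{Probabilistic label trees (\PLT{}s)}
\label{sec:plt}

We use the notation of~\citep{BDG19}. The labels of $n$ training examples form a matrix $\bY\in\{0,1\}^{n\times m}$, where $m\ge2$. Its column $\cby_j$ indicates the examples that are positive for label $j$. A label tree is a rooted tree $T$ whose leaves are identified with the labels in $[m]=\{1,\ldots,m\}$. We write $V_T$ for its set of nodes, $L(v)$ for the set of labels below a node $v$, and $\deg_v$ for the number of children of $v$. A tree is binary if all its internal nodes have two children.

A \PLT{} has a classifier in each node $v$. It estimates the probability that $L(v)$ contains a relevant label, given that this is true for the parent of $v$. The root is therefore trained on all $n$ examples. Each child of a node $v$ is trained on the examples that have a positive label in $L(v)$.

\section{Training complexity}
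\label{sec:cost}

For $S\subseteq[m]$, let $f(S)=\|\bigvee_{j\in S}\cby_j\|_1$ be the number of examples with a positive label in $S$. The function $f$ is monotone and subadditive. The \emph{weight} of $S$ is $W(S)=\sum_{j\in S}\|\cby_j\|_1$, and we put $W=W([m])$. The \emph{training cost} of $T$ and its optimal value are
\[
c(T,\bY)=n+\sum_{v\in V_T}\deg_v\cdot f(L(v))\,,\qquad \OPT=\min_T c(T,\bY)\,.
\]
The first proposition collects two observations from~\citep{BDG19}.

\begin{proposition}
\label{prop:basic}
We have $\OPT\ge n+W$. Moreover, there is a binary tree in which the sum of $f(L(v))$ over the internal nodes $v$ is at most $\OPT$.
\end{proposition}
\begin{proof}
Each leaf contributes at least its own weight to the term of its parent, which gives the first claim. For the second, take an optimal tree, contract the nodes with one child, and replace every other internal node $v$ by $\deg_v-1$ binary nodes. The labels below each of these form a subset of $L(v)$.
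\end{proof}

The cost is low if the labels split into small groups with large overlaps.

\begin{proposition}
\label{prop:upper}
Let $S_1,\ldots,S_J$ be a partition of $[m]$ such that $|S_i|\le2^k$ or $f(S_i)=0$ for each $i$, where $k$ is a nonnegative integer. Then one can construct in polynomial time a binary tree $T$ with
\[
c(T,\bY)\le n+2kW+2\ceil{\log m}\sum_{i=1}^Jf(S_i)\,.
\]
\end{proposition}
\begin{proof}
Build a balanced binary tree on each nonempty part, and join their roots by another balanced binary tree. A label of positive weight has at most $k$ proper ancestors in the tree of its part. A part lies below at most $\ceil{\log m}$ internal nodes of the joining tree. The bound follows from the subadditivity of $f$.
\end{proof}

Conversely, the cost is high if no small set of labels has large overlaps.

\begin{proposition}
\label{prop:lower}
Let $b$ be a positive integer with $2^b<m$. Suppose that every label has weight $w$, and that $f(S)\ge w|S|/2$ whenever $|S|\le2^b$. Then $\OPT\ge bW/2$.
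\end{proposition}
\begin{proof}
Every tree with $\sigma$ leaves satisfies $\sum_v\deg_v|L(v)|\ge\sigma\log\sigma$. Indeed, if the root has $k$ children, then by induction and convexity the sum is at least $k\sigma+\sigma\log(\sigma/k)\ge\sigma\log\sigma$.

Now take any label tree. Its maximal subtrees with at most $2^b$ leaves partition the labels. Consider one of them, with $\sigma$ leaves. Its nodes contribute at least $\frac w2\sigma\log\sigma$ to the cost. The parent $v$ of its root has $|L(v)|>2^b$, so the subtree also contributes $f(L(v))\ge\frac w22^b$ to the term of $v$. Since $2^b\ge\sigma\log(2^b/\sigma)$, the two contributions add up to at least $\frac w2\sigma b$. It remains to sum over the subtrees.
\end{proof}

\section{Optimizing the training complexity}
\label{sec:optimizing}

We now study how closely $\OPT$ can be approached by an efficient algorithm.

\begin{definition}[Approximating the \PLT{} training cost]
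An algorithm has ratio $\rho(m)$ if, for every label matrix $\bY$ with $m$ labels, it returns a tree $T$ with $c(T,\bY)\le\rho(m)\cdot\OPT$. It is quasi-polynomial if it runs in time $2^{(\log nm)^{O(1)}}$.
\end{definition}

\subsection{Hardness of approximation}
\label{sec:hardness}

Let $\QP=\bigcup_{k}\mathrm{DTIME}(2^{\log^kN})$ and $\SUBEXP=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$. The following is our main result.

\begin{theorem}
\label{thm:main}
Consider quasi-polynomial algorithms for the \PLT{} training cost problem.
\begin{itemize}
\item[(a)] Unless $\NP\subseteq\QP$, none has ratio $O((\log m)^{1-\varepsilon})$ for a constant $\varepsilon\in(0,1)$.
\item[(b)] Unless $\NP\subseteq\SUBEXP$, none has ratio $O(\log m/(\log\log m)^{28})$.
\end{itemize}
\end{theorem}

We have not optimized the exponent $28$. Both parts come from one reduction from 3SAT, in the NP-complete form where each clause contains three distinct variables. The reduction is given in Appendix~\ref{app:gap}.

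\begin{theorem}
\label{thm:gap}
Let $\varphi$ be a 3SAT formula with at most $N$ variables and at most $N$ clauses, where $N$ is sufficiently large. Let $d=2\ceil{\log N}$, and let $b$ be an integer with $d^2\le b\le N$. In deterministic time $2^{O(bd^{14})}$ one can construct a label matrix $\bY$ without zero rows, with $2^b<m\le2^{O(bd^{14})}$ labels, such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, then some binary tree has cost $O(d^{13})\cdot W$;
\item if $\varphi$ is unsatisfiable, then every tree has cost at least $bW/2$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run an algorithm of ratio $\rho$ on the matrix from Theorem~\ref{thm:gap}. If $\rho(m)d^{13}=o(b)$, then for large $N$ the returned tree costs less than $bW/2$ exactly when $\varphi$ is satisfiable. This decides 3SAT in time $2^{(bd)^{O(1)}}$, where the constant in the exponent depends only on the algorithm.

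For (a), take $b=d^{\ceil{28/\varepsilon}}$. Then $\rho(m)d^{13}=O(b^{1-\varepsilon}d^{27})=O(b/d)$, and the running time is quasi-polynomial in $N$.

For (b), fix $\gamma\in(0,1)$ and take $b=\ceil{N^\gamma}$. Then $\log\log m\ge\log b=\Omega(d)$, so $\rho(m)d^{13}=O(bd^{27}/d^{28})=O(b/d)$. The running time is $2^{N^{O(\gamma)}}$, and $\gamma$ is arbitrary.
\end{proof}

\subsection{Improved approximation for the multi-label case}
\label{sec:apx}

The next algorithm shows that the bound of Theorem~\ref{thm:main}(b) has the right form. It looks for a partition to use in Proposition~\ref{prop:upper} by the greedy rule for set cover~\citep{Chv79}.

\begin{theorem}
\label{thm:apx}
For every integer $k\ge2$, one can find in time $m^{2^k}(nm)^{O(1)}$ a binary tree $T$ with
\[
c(T,\bY)\le\Big(4k+2+\frac{4\log k}{k}\ceil{\log m}\Big)\cdot\OPT\,.
\]
\end{theorem}
\begin{proof}
If $m\le k2^k$, a balanced binary tree has depth at most $2k$ and cost at most $n+4kW$, which suffices. Otherwise, let $H$ be the set of the $k2^k$ heaviest labels. We partition $[m]\setminus H$ as follows. The labels of weight zero form one part. As long as labels remain, we find by enumeration a nonempty set $S$ of at most $2^k$ remaining labels that minimizes $f(S)/W(S)$, and make it a part. The root of $T$ has two subtrees: a balanced binary tree on $H$, and the tree of Proposition~\ref{prop:upper} for this partition.

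We first show that $[m]\setminus H$ splits into groups of at most $2^k$ labels whose values of $f$ sum to at most $\Gamma=2\,\OPT/k$. Take the binary tree from Proposition~\ref{prop:basic}. For some $i\in\{0,\ldots,k-1\}$, the values $f(L(v))$ of the internal nodes at depths congruent to $i$ modulo $k$ sum to at most $\OPT/k$. Group the labels outside $H$ by their nearest proper ancestor of this kind. Each group has at most $2^k$ labels. The labels with no such ancestor have depth less than $k$, and form one more group of at most $2^k$ labels. Each of them has weight at most $W/(k2^k)$, so this group adds at most $W/k\le\OPT/k$.

Suppose that the remaining labels have total weight $x$. Restricting the above groups to them shows that the greedy choice satisfies $f(S)/W(S)\le\min\{1,\Gamma/x\}$. This bound is nonincreasing in $x$, and $x\le\OPT$. Hence the values of $f$ on the greedy parts sum to at most
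\[
\int_0^{\OPT}\min\{1,\Gamma/x\}\,dx=\Gamma\Big(1+\ln\frac k2\Big)\le\frac{2\log k}{k}\,\OPT\,.
\]
The root of $T$ contributes at most $2W$, and the tree on $H$ at most $4kW(H)$. Together with Proposition~\ref{prop:upper}, this gives $c(T,\bY)\le n+(4k+2)W+\frac{4\log k}{k}\ceil{\log m}\OPT$. We conclude by $n+W\le\OPT$.
\end{proof}

Taking $k$ to be a large constant, or $k=\max\{2,\ceil{\log\log m}\}$, we get the following.

\begin{corollary}
\label{cor:apx}
For every $\varepsilon>0$, the ratio $\varepsilon\log m+O_\varepsilon(1)$ is achievable in polynomial time. The ratio $O(\log m\cdot\log\log\log m/\log\log m)$ is achievable in time $m^{O(\log m)}n^{O(1)}$.
\end{corollary}

\subsection{Binary merging}
\label{sec:merging}

\begin{definition}[Binary merging, \citealp{GGGK15}]
Given finite sets $A_1,\ldots,A_m$, find a binary tree $T$ with leaf set $[m]$ that minimizes $\sum_{v\in V_T}|\bigcup_{j\in L(v)}A_j|$.
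\end{definition}

\begin{corollary}
Theorem~\ref{thm:main} and Corollary~\ref{cor:apx} also hold for binary merging.
\end{corollary}
\begin{proof}
Families of sets correspond to label matrices without zero rows, and for these $n\le W$. Let $\Sigma$ be the sum of $f(L(v))$ over the internal nodes of a binary tree. The merging cost of the tree is $W+\Sigma$, and its training cost is $n+2\Sigma$. Since $n\le W\le2\Sigma$, the two are within a factor of $2$ of each other. By Proposition~\ref{prop:basic}, the best binary tree has training cost $O(\OPT)$. Thus algorithms that output binary trees have the same ratio for both problems up to a constant factor.
\end{proof}

\section{Conclusions and future work}

We have shown that the logarithmic approximation of \citet{BDG19} is optimal up to a factor of $(\log m)^{o(1)}$ if $\NP\not\subseteq\QP$, and up to a factor of $(\log\log m)^{O(1)}$ if $\NP\not\subseteq\SUBEXP$. In quasi-polynomial time a power of $\log\log m$ can indeed be saved.

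Two questions remain open. We do not know whether a ratio of $o(\log m)$ is achievable in polynomial time. Also, our reduction takes superpolynomial time, so it does not exclude a constant ratio under the sole assumption $\mathrm{P}\ne\NP$.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

The reduction has two stages. In the first, we encode a satisfying assignment by polynomials on a $d$-dimensional grid, and list the possible restrictions of such polynomials to axis-parallel planes. We call these restrictions views. If $\varphi$ is satisfiable, the listed views on each plane are covered evenly by globally consistent families (Lemma~\ref{lem:cover}). If it is not, no set of at most $2^b$ views is almost consistent (Lemma~\ref{lem:spectral}). The difficulty is that $2^b$ may be far larger than the number of planes, so such a set may contain very many views on every plane. In the second stage, a tensor power and hashing turn this small gap into the hypotheses of Propositions~\ref{prop:upper} and~\ref{prop:lower}.

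\subsection{Preparations}

All estimates below are for sufficiently large $N$. Fix a prime $p\in[N^4,2N^4]$, and put
\[
s=2b\,,\qquad \cR=\F_p[\theta]\,,\qquad \lambda_\gamma=(\theta-\gamma)^s\in\cR\quad\text{for }\gamma\in\F_p\,.
\]
Note that $b$, $s$ and $p$ are all $2^{O(d)}$, and that the $\lambda_\gamma$ are distinct. For $a\in\F_p^d$ we write $\lambda(a)=(\lambda_{a_1},\ldots,\lambda_{a_d})$. The \emph{individual degree} of a polynomial in $\cR[x_1,\ldots,x_d]$ is its largest degree in a single $x_i$. Its \emph{$\theta$-degree} is the largest degree of its coefficients.

We need two tools, both essentially known, and we prove them in the form in which they are used. The first, from~\citep{KT22}, says that for most $\gamma$ the residue modulo $\lambda_\gamma$ identifies a polynomial within an exponentially long list.

\begin{lemma}
\label{lem:kt}
Let $\Delta\le p$, and let $\cP\subseteq\cR$ be a nonempty set of polynomials of degree less than $\Delta$, with $|\cP|s\Delta<2^s$. There are sets $\Gamma(g)\subseteq\F_p$ for $g\in\cP$, each of size at least $p-s\Delta$, with the following property. If $g,h\in\cP$, $\gamma\in\Gamma(g)\cap\Gamma(h)$ and $g\equiv h\pmod{\lambda_\gamma}$, then $g=h$.
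\end{lemma}
\begin{proof}
For a multilinear $P\in\F_p[X_0,\ldots,X_{s-1}]$, write $P[g]=P(g,g',\ldots,g^{(s-1)})$, where the derivatives are taken in $\theta$. For $g\in\cP$ this is a polynomial of degree less than $s\Delta$. Requiring $P[g]=0$ for all $g\in\cP$ imposes fewer than $2^s$ homogeneous linear conditions on the $2^s$ coefficients of $P$. Let $P_0$ be a nonzero solution. As long as $P_i$ is not constant, let $P_{i+1}$ be its partial derivative in the variable of highest index that occurs in it. By multilinearity, this sequence ends with a nonzero constant.

Define the level of $g$ as the least $i$ with $P_{i+1}[g]\ne0$, so that $P_j[g]=0$ for $j\le i$. Let $\Gamma(g)$ be the set of $\gamma\in\F_p$ that are not roots of $P_{i+1}[g]$.

Let $g,h,\gamma$ be as in the statement. The derivatives of $g$ and $h$ of order less than $s$ agree at $\gamma$, so $P_j[g](\gamma)=P_j[h](\gamma)$ for all $j$. In particular, $g$ and $h$ have the same level $i$. Let $X_j$ be the highest variable of $P_i$. Differentiating the identity $P_i[g]=0$ exactly $k\ge1$ times gives
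\[
P_{i+1}[g]\cdot g^{(j+k)}=H_k\big(g,g',\ldots,g^{(j+k-1)}\big)\,,
\]
where the polynomial $H_k$ depends only on $P_i$ and $k$. The same identity holds for $h$. Since $P_{i+1}[g](\gamma)=P_{i+1}[h](\gamma)\ne0$, induction on $k$ shows that all derivatives of $g$ and $h$ agree at $\gamma$. Their degrees are less than $p$, so $g=h$ by Taylor's formula.
\end{proof}

The second tool is an axis-parallel low-degree test in the style of~\citep{BFL91}. A line in direction $i$ is obtained by fixing all coordinates except the $i$-th.

\begin{lemma}
\label{lem:ldt}
Let $\Omega$ be a set of $p\ge36d$ elements of a field $\mathbb K$, and let $D_1,\ldots,D_d\in\{0,\ldots,9\}$. Let $F,F_1,\ldots,F_d\colon\Omega^d\to\mathbb K$, where $F_i$ is a polynomial of degree at most $D_i$ on every line in direction~$i$. Suppose that $\xi=\sum_i\prob(F\ne F_i)\le1/200$ under the uniform distribution. Then there is a polynomial $P$ over $\mathbb K$, of degree at most $D_i$ in $x_i$ for each $i$, with $\prob(F\ne P)\le4\xi$.
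\end{lemma}
\begin{proof}
Let $\delta=9/p$, so that $d\delta\le1/4$. We first show that it suffices to find $P$, with the stated degrees, such that $\mu=\prob(F\ne P)\le1/2$. On a line $\ell$ in direction $i$, let $\mu_\ell$ and $\xi_\ell$ be the fractions of points with $F\ne P$ and with $F\ne F_i$. If $F_i=P$ on $\ell$, then $\mu_\ell=\xi_\ell$. Otherwise $F_i$ and $P$ agree in at most $9$ points of $\ell$, so $1-\mu_\ell\le\xi_\ell+\delta$. In both cases $\mu_\ell(1-\mu_\ell)\le\xi_\ell+\delta\mu_\ell$. The Efron--Stein inequality~\citep[Theorem~3.1]{BLM13} bounds the variance of a function on $\Omega^d$ by the sum over $i$ of its average variances on the lines in direction $i$. For the indicator of $F\ne P$ it gives $\mu/2\le\mu(1-\mu)\le\xi+d\delta\mu$, and so $\mu\le4\xi$. The same holds in every dimension $j\le d$.

We now prove the lemma in dimensions $j=0,\ldots,d$ by induction, under the hypothesis $\xi\le(1-\delta)^j/100$. This is enough, as $(1-\delta)^d\ge3/4$. The case $j=0$ is trivial. For $j\ge1$ and $y\in\Omega$, let $\xi(y)=\sum_{i\le j}\prob(F\ne F_i\mid x_j=y)$. These numbers have average $\xi$, so the $D_j+1$ smallest of them are at most $\xi p/(p-D_j)\le(1-\delta)^{j-1}/100$. On each of the corresponding slices $x_j=y$, induction gives a polynomial $P_y$ in $x_1,\ldots,x_{j-1}$. It differs from $F_j$ on at most a fraction $4\xi(y)\le0.04$ of the slice. Let $P$ interpolate these $P_y$ with degree at most $D_j$ in $x_j$. On all but a fraction $0.4$ of the lines in direction $j$, the functions $P$ and $F_j$ agree in $D_j+1$ points, and hence everywhere. Thus $\prob(F\ne P)\le0.41$, and the first paragraph applies.
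\end{proof}

\subsection{Local views of a satisfying assignment}

Name the clauses of $\varphi$, and separately its variables, by strings in $\{0,1\}^{d/2}$. Split $x=(x_1,\ldots,x_d)$ into its first half $x'$ and its second half $x''$. For a clause $C$ and $i\in[3]$, let $v(C,i)$ be the $i$-th variable of $C$, and let $\sigma(C,i)\in\{0,1\}$ be the value of this variable that satisfies $C$. Let $q_1,q_2,q_3$ be the quadratic Lagrange polynomials for the nodes $1,2,3\in\F_p$, so that $q_1+q_2+q_3=1$. Let $\chi_{C,i}(x)$ be the multilinear polynomial that is $1$ at the point $(C,v(C,i))$ and $0$ elsewhere on $\{0,1\}^d$. Define
\[
\Phi(x,\alpha,\beta)=\sum_C\sum_{i=1}^3\chi_{C,i}(x)\,q_i(\alpha)\,\big(\beta-\sigma(C,i)\big)\,,\qquad Z_l=x_l^2-x_l\,.
\]
We consider the identity
\begin{equation}
\label{eq:identity}
\Phi\big(x,A(x'),B(x'')\big)=\sum_{l=1}^dZ_l\,G_l(x)\,.
\end{equation}
If polynomials $A,B,G_1,\ldots,G_d$ over a field containing $\F_p$ satisfy~\eqref{eq:identity}, then $\varphi$ is satisfiable. Indeed, at the point $(C,v(C,i))$ the identity reads $q_i(A(C))\,(B(v(C,i))-\sigma(C,i))=0$. For each $C$, some $q_i(A(C))$ is nonzero. So we satisfy all clauses by setting to $1$ exactly the variables $v$ with $B(v)=1$.

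A \emph{plane} $U\subseteq\F_p^d$ is given by a two-element set $I\subseteq[d]$, called its \emph{type}, and by values $a_l\in\F_p$ of the coordinates $l\notin I$. There are $t=\binom d2$ types and $tp^{d-2}$ planes, each with $r=p^2$ points. For $P\in\cR[x]$, the restriction $P|_U$ is obtained by substituting $\lambda_{a_l}$ for $x_l$ for all $l\notin I$. Restrictions to lines are defined in the same way. If $P$ has individual degree $D$, then restricting increases its $\theta$-degree by at most $Dds$.

\begin{definition}[Views and entries]
A \emph{view} $u$ consists of a plane $U$ and a tuple $(A,B,G_1,\ldots,G_d)$ of polynomials over $\cR$ in the two free variables of $U$, such that:
\begin{itemize}
\item all have individual degree at most $9$ and $\theta$-degree at most $20ds$;
\item $A$ involves only variables of $x'$, and $B$ only variables of $x''$;
\item the identity~\eqref{eq:identity}, with $\Phi$ and the $Z_l$ restricted to $U$, holds.
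\end{itemize}
The type of $u$ is the type of $U$. The \emph{entry} of $u$ at a point $a\in U$ is the pair formed by $a$ and the value in $\cR^{d+2}$ of the tuple at $\lambda(a)$. The finite set of all entries of all views is denoted by $\cE$.
\end{definition}

Call a plane \emph{regular} if, in each half of $[d]$, the first two fixed coordinates $l,l'$ give coprime elements $Z_l|_U$ and $Z_{l'}|_U$ of $\cR$. The roots of $Z_l|_U=(\theta-a_l)^s((\theta-a_l)^s-1)$ are of the form $a_l+z$ with $z=0$ or $z^s=1$. Coprimality therefore fails for at most $(s+1)^2$ values of $a_l-a_{l'}$. So the fraction of planes that are not regular is at most $2(s+1)^2/p\le1/N$.

The next lemma is the zero-knowledge property. We can list the views that a randomized solution of~\eqref{eq:identity} would produce, without knowing whether a solution exists.

\begin{lemma}
\label{lem:cover}
There is an integer $\nu=O(d^2b)$ with the following property. For every regular plane $U$, one can compute from $\varphi$ in time $2^{O(d^3b)}$ a set $\Lambda_U$ of $p^{\nu_U}$ views on $U$, where $\nu_U$ is an integer and $s\le\nu_U\le\nu$. If $\varphi$ is satisfiable, then there is a random tuple $\Pi\in\cR[x]^{d+2}$ such that $\Pi|_U$ is uniform on $\Lambda_U$ for every regular $U$.
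\end{lemma}
\begin{proof}
We use two $\F_p$-linear spaces of masks:
\[
\cM_1=\Big\{\Big(\sum_{l\le d/2}Z_lP_l(x'),\ \sum_{l>d/2}Z_lP_l(x'')\Big)\Big\}\,,\qquad
\cM_2=\Big\{\Big(\sum_{j=1}^dZ_j\,(P_{lj}-P_{jl})\Big)_{l\in[d]}\Big\}\,.
\]
Here the $P_l$ range over multilinear polynomials of $\theta$-degree at most $ds$. The $P_{lj}\in\cR[x]$ range over polynomials of individual degree at most $7$ and $\theta$-degree at most $11ds$. The masks in $\cM_1$ vanish on $\{0,1\}^d$. Every $(H_l)_l\in\cM_2$ satisfies $\sum_lZ_lH_l=0$, by antisymmetry. We will use the following degree bound:
\begin{itemize}
\item[($*$)] If $A(x')$ and $B(x'')$ have individual degree at most $3$ and $\theta$-degree at most $ds$, then $\Phi(x,A,B)$ has individual degree at most $7$ and $\theta$-degree at most $3ds$. Its restrictions to planes have $\theta$-degree at most $10ds$.
\end{itemize}

Fix a regular $U$, and let $V_1$ and $V_2$ be the images of $\cM_1$ and $\cM_2$ under restriction to $U$. By B\'ezout's identity there are $\mu_1,\ldots,\mu_d\in\cR$ of degree less than $2s$ such that
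\[
\sum_{l\le d/2}\mu_lZ_l|_U=\sum_{l>d/2}\mu_lZ_l|_U=1\,.
\]
Put $\kappa_l=\mu_l/2$, so that $\sum_l\kappa_lZ_l|_U=1$. Let $\Lambda_U$ consist of all tuples
\[
\big(A,\ B,\ (\kappa_l\,\Phi|_U(x,A,B)+H_l)_{l\in[d]}\big)\,,\qquad (A,B)\in V_1\,,\quad (H_l)_l\in V_2\,.
\]
They satisfy~\eqref{eq:identity} on $U$, and they obey the degree bounds of a view by ($*$) and the definition of $\cM_2$. Their number is $p^{\nu_U}$, where $\nu_U=\dim V_1+\dim V_2$ is at most $\nu=100(d+2)(20ds+1)$. Letting a single $P_l$ range over elements of $\cR$ shows that $\nu_U\ge s$. The mask spaces have explicit spanning sets of size $2^{O(d)}$. So we can find bases of $V_1$ and $V_2$ by Gaussian elimination, and list $\Lambda_U$ in time $p^\nu2^{O(d)}=2^{O(d^3b)}$.

Now fix a satisfying assignment. Let $B_0(x'')$ be a multilinear polynomial over $\F_p$ that extends it. Let $A_0(x')$ be a multilinear polynomial over $\F_p$ that maps each clause to the position of one of its true literals. Obtain $(A,B)$ by adding a uniform element of $\cM_1$ to $(A_0,B_0)$. Then $\Psi=\Phi(x,A,B)$ vanishes on $\{0,1\}^d$. Divide $\Psi$ successively by $Z_1,\ldots,Z_d$. The remainder is multilinear and vanishes on $\{0,1\}^d$, so it is zero. Hence $\Psi=\sum_lZ_lG_l^0$, where by ($*$) the $G^0_l$ have individual degree at most $7$ and $\theta$-degree at most $3ds$. Obtain $(G_l)_l$ by adding an independent uniform element of $\cM_2$ to $(G^0_l)_l$, and let $\Pi=(A,B,G_1,\ldots,G_d)$.

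It remains to find the distribution of $\Pi|_U$. Take $P_l=\mu_lA_0|_U$ for $l\le d/2$ and $P_l=\mu_lB_0|_U$ for $l>d/2$. These have $\theta$-degree at most $2s+ds/2\le ds$, and they show that $(A_0,B_0)|_U\in V_1$. Thus $(A,B)|_U$ is uniform on $V_1$. Now condition on $(A,B)$, and put $g_l=G_l^0|_U-\kappa_l\Psi|_U$. Then $\sum_jZ_j|_U\,g_j=0$, and therefore
\[
g_l=\sum_{j=1}^dZ_j|_U\,(\kappa_jg_l-\kappa_lg_j)\,.
\]
The polynomials $P_{lj}=\kappa_jg_l$ have individual degree at most $7$ and $\theta$-degree at most $10ds+4s\le11ds$. So $(g_l)_l\in V_2$, and $(G_l|_U)_l$ is uniform on $(\kappa_l\Psi|_U)_l+V_2$, as required.
\end{proof}

We turn to unsatisfiable formulas. Below, $\|M\|$ is the largest singular value of a matrix $M$. For comparison, consider the incidence matrix between the restrictions of one global solution and their entries. It has $r$ ones in each row and $t$ in each column, so its norm is exactly $\sqrt{rt}$.

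\begin{lemma}
\label{lem:spectral}
Let $\varphi$ be unsatisfiable, and let $S$ be a nonempty set of at most $2^b$ views. There is a matrix $M\in\{0,1\}^{S\times\cE}$ such that:
\begin{itemize}
\item[(i)] $M(u,e)=1$ only if $e$ is an entry of $u$, and each row has at least $(1-1/N)r$ ones;
\item[(ii)] the views that have a one in any given column are of distinct types;
\item[(iii)] $\|M\|\le(1-d^{-9})\sqrt{rt}$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the matrix.}
Counting zeros, a view has $100(d+2)$ coefficients in $\cR$. Its restriction to each of the $2p$ axis-parallel lines of its plane has $10(d+2)$ coefficients. Let $\cP$ be the set of all these coefficients, over all views in $S$. Their degrees are less than $\Delta=30ds\le p$. Also $|\cP|s\Delta\le2^{b+O(d)}<2^s$, because $s\ge b+d^2$. So Lemma~\ref{lem:kt} applies.

Let $e$ be the entry of $u\in S$ at $a$. We set $M(u,e)=1$ if the following holds for both directions $i$ in the type of $u$: we have $a_i\in\Gamma(g)$ for every coefficient $g$ of $u$, and for every coefficient $g$ of the restriction of $u$ to the line through $a$ in direction $i$. All other values of $M$ are zero. On each line in direction $i$, the condition for $i$ excludes at most $110(d+2)s\Delta$ points. The excluded fraction of the plane is thus $O(d^2s^2/p)$, which is below $1/N$. This proves (i).

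Suppose that $\sum_kg_k\lambda_\gamma^k=\sum_kh_k\lambda_\gamma^k$, where $g_k,h_k\in\cP$ and $\gamma\in\Gamma(g_k)\cap\Gamma(h_k)$ for all $k$. Then $g_k=h_k$ for all $k$. Indeed, reducing modulo $\lambda_\gamma$ gives $g_0=h_0$ by Lemma~\ref{lem:kt}, after which we cancel this term, divide by $\lambda_\gamma$, and repeat. This observation gives the following property:
\begin{itemize}
\item[(L)] If $M(u,e)=M(u',e)=1$ and $i$ belongs to the types of both $u$ and $u'$, then $u$ and $u'$ have the same restriction to the line in direction $i$ through the point $a$ of $e$.
\end{itemize}
Suppose in addition that both types are $\{i,j\}$. Then the two planes coincide. The coefficient of $x_i^k$ in the common restriction is the value at $\lambda_{a_j}$ of a polynomial in $x_j$ whose coefficients are coefficients of $u$, and likewise for $u'$. A second use of the observation gives $u=u'$. This proves (ii).

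In the remaining steps we assume that (iii) fails, and deduce that $\varphi$ is satisfiable.

\medskip\noindent
\emph{Step 2: an almost regular submatrix.}
This is the usual rounding from Cheeger's inequality. Let $\varepsilon=d^{-9}$ and $\eta=2\sqrt\varepsilon$. Since (iii) fails, there are nonnegative vectors $\alpha,\beta$ with $r\|\alpha\|_2^2=t\|\beta\|_2^2=1$ and $\sum\alpha_u\beta_e\ge1-\varepsilon$. In this step, sums run over the pairs with $M(u,e)=1$. Rows have at most $r$ ones and columns at most $t$, so $\sum\alpha_u^2\le1$, $\sum\beta_e^2\le1$ and $\sum(\alpha_u-\beta_e)^2\le2\varepsilon$. By the Cauchy--Schwarz inequality,
\[
\sum\min\{\alpha_u^2,\beta_e^2\}\ge\sum\alpha_u\beta_e-\sum\alpha_u|\alpha_u-\beta_e|\ge1-\varepsilon-\sqrt{2\varepsilon}\ge1-\eta\,.
\]
For $y>0$, let $S'=\{u:\alpha_u^2>y\}$ and $\cE'=\{e:\beta_e^2>y\}$. Say that $u$ and $e$ are \emph{joined} if $u\in S'$, $e\in\cE'$ and $M(u,e)=1$, and let $K$ be the number of joined pairs. The integral of $K$ over $y$ is at least $1-\eta$, while that of $r|S'|+t|\cE'|$ equals $2$. So we can fix $y$ with $2K\ge(1-\eta)(r|S'|+t|\cE'|)>0$. Since $K\le t|\cE'|$ and $\eta\le1/3$, we have $r|S'|+t|\cE'|\le3t|\cE'|$. Therefore
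\begin{equation}
\label{eq:deficit}
(r|S'|-K)+(t|\cE'|-K)\le3\eta t|\cE'|\,,
\end{equation}
and both terms on the left are nonnegative.

\medskip\noindent
\emph{Step 3: almost commuting moves.}
Call two entries, possibly equal, \emph{$i$-linked} if their points agree outside coordinate $i$ and both are joined to one view whose type contains $i$. By (L), an entry is $i$-linked to at most one entry with a prescribed $i$-th coordinate.

We define a map $\pi_i$ on $\cE'\times\F_p^d$. Consider a pair $(e,c)$, and let $a$ be the point of $e$. If $e$ is $i$-linked to an entry $e'$ whose point has $i$-th coordinate $c_i$, then $\pi_i(e,c)=(e',c')$, where $c'$ is $c$ with $c_i$ replaced by $a_i$. Otherwise we call $(e,c)$ \emph{$i$-stuck}, and $\pi_i$ fixes it. Linking is symmetric, so $\pi_i$ is an involution. In particular, it preserves the uniform distribution on $\cE'\times\F_p^d$.

For a type $I=\{i,j\}$, consider the four points obtained from $a$ by replacing none, one or both of $a_i,a_j$ with $c_i,c_j$, respectively. Call $(e,c)$ \emph{$I$-complete} if some view of type $I$ is joined to $e$ and to its own entries at all four points. Such a pair is neither $i$-stuck nor $j$-stuck, and it satisfies $\pi_i\pi_j(e,c)=\pi_j\pi_i(e,c)$.

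Let $u\in S'$ be of type $\{i,j\}$ and joined to $K_u$ entries. There are $r^2$ ways to choose a point $a$ of its plane together with $(c_i,c_j)$. All but at most $4r(r-K_u)$ of them give four joined entries. By (ii), distinct views of the same type are joined to distinct entries. Summing over $u$ and dividing by $r|\cE'|$, we get $\sum_I\prob(\text{$I$-complete})\ge(4K-3r|S'|)/|\cE'|$. By~\eqref{eq:deficit},
\begin{equation}
\label{eq:complete}
\sum_I\prob\big((e,c)\text{ is not $I$-complete}\big)\le\frac{(t|\cE'|-K)+3(r|S'|-K)}{|\cE'|}\le9\eta t\le\zeta\,,\qquad\zeta=9d^{-5/2}\,.
\end{equation}

\medskip\noindent
\emph{Step 4: a global solution.}
Let $\pi=\pi_1\pi_2\cdots\pi_d$, and let $\pi^{(i)}$ be the same product with $\pi_i$ omitted. For a uniform pair $(e,c)$, define the following events:
\begin{itemize}
\item $\mathcal B_0$: in the computation of $\pi(e,c)$, some $\pi_i$ is applied to an $i$-stuck pair;
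\item $\mathcal B_i$, for $i\in[d]$: the pair $\pi^{(i)}(e,c)$ is $i$-stuck, or $\pi(e,c)\ne\pi_i\pi^{(i)}(e,c)$.
\end{itemize}
All intermediate pairs are uniform, so~\eqref{eq:complete} gives $\prob(\mathcal B_0)\le d\zeta$. We can turn $\pi$ into $\pi_i\pi^{(i)}$ by exchanging $\pi_i$ with $\pi_{i-1},\ldots,\pi_1$ in turn. Each exchange acts on a uniform pair and involves a different type. Hence $\prob(\mathcal B_i)\le2\zeta$. We may therefore fix $e\in\cE'$ such that $\sum_{i=0}^d\prob(\mathcal B_i)\le3d\zeta$, where now only $c$ is random.

Let $F(c)\in\cR^{d+2}$ be the value in the entry of $\pi(e,c)$. Outside $\mathcal B_0$, the point of this entry is $c$. As it is an entry of a view, $F(c)$ then satisfies~\eqref{eq:identity} at $x=\lambda(c)$.

The entry $e_i$ of $\pi^{(i)}(e,c)$ does not depend on $c_i$. Suppose that it is joined to a view whose type contains $i$. Restrict this view to the line in direction $i$ through the point of $e_i$, and let $F_i(c)$ be the value of the restriction at $\lambda_{c_i}$. By (L), the choice of the view does not matter. If there is no such view, let $F_i(c)=0$. Outside $\mathcal B_i$ we have $F(c)=F_i(c)$. When only $c_i$ varies, each component of $F_i$ is a polynomial of degree at most $9$ in $\lambda_{c_i}$. Moreover, its $A$-component is constant if $i>d/2$, and its $B$-component is constant if $i\le d/2$.

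Apply Lemma~\ref{lem:ldt} to each of the $d+2$ components, with $\mathbb K=\F_p(\theta)$, $\Omega=\{\lambda_\gamma:\gamma\in\F_p\}$ and $\xi\le3d\zeta$. We obtain polynomials $A(x'),B(x''),G_1(x),\ldots,G_d(x)$ of individual degree at most $9$. They satisfy~\eqref{eq:identity} on all but a fraction $12d\zeta(d+2)+3d\zeta=O(d^{-1/2})$ of $\Omega^d$. The difference of the two sides of~\eqref{eq:identity} has individual degree at most $19$. If it were nonzero, it would vanish on at most a fraction $19d/p$ of $\Omega^d$, by the Schwartz--Zippel lemma. So~\eqref{eq:identity} holds identically and $\varphi$ is satisfiable, a contradiction.
\end{proof}

\subsection{Reduction}

\paragraph{Labels.}
Let $R=d^{11}$. Since $(1-1/N)^R\ge1/2$, at least half of all $R$-tuples of planes consist of regular planes only. On these tuples, the sum $\nu_{U_1}+\dots+\nu_{U_R}$ takes at most $R\nu$ values. Let $\nu^*$ be a most frequent value, and let $\cU$ be the set of tuples that attain it. Then
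\begin{equation}
\label{eq:tuples}
\frac{(tp^{d-2})^R}{2R\nu}\le|\cU|\le p^{dR}=2^{O(d^{13})}\,.
\end{equation}
The labels are the tuples of views $\bu=(u_1,\ldots,u_R)\in\Lambda_{U_1}\times\dots\times\Lambda_{U_R}$, over all $(U_1,\ldots,U_R)\in\cU$. Their number is $m=|\cU|p^{\nu^*}$. As $s\le\nu^*\le R\nu$, we have $2^b<m\le2^{O(bd^{14})}$.

\paragraph{Examples.}
Let $\ell=\ceil{R\log t}$, and encode the $t^R$ sequences of types by distinct elements of $\F_{2^\ell}$. Let $\tau(\bu)$ be the code of the sequence of types of $\bu$. For $\omega\in\F_{2^\ell}$, let $h_\omega(\bu)$ consist of the first $\ell-d^2$ coordinates of $\omega\cdot\tau(\bu)$ in a fixed basis over $\F_2$. The number $Q=2^{\ell-d^2}$ of possible hash values satisfies
\begin{equation}
\label{eq:range}
2^{-d^2}t^R\le Q\le2\cdot2^{-d^2}t^R\,.
\end{equation}
Two labels with different sequences of types get the same hash value for exactly a fraction $1/Q$ of all $\omega$.

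An example is a triple $(\be,\omega,y)$ with $\be=(e_1,\ldots,e_R)\in\cE^R$, $\omega\in\F_{2^\ell}$ and $y\in\{0,1\}^{\ell-d^2}$. It is positive for the label $\bu$ if $e_i$ is an entry of $u_i$ for every $i$, and $y=h_\omega(\bu)$. We keep only the examples that have a positive label. Every label has weight $w=r^R2^\ell=2^{O(d^{12})}$, and $n\le W=wm$. By Lemma~\ref{lem:cover}, the matrix $\bY$ can be written down in time $2^{O(bd^{14})}$.

\subsection{Correctness}

\paragraph{Satisfiable formulas.}
Take independent copies $\Pi_1,\ldots,\Pi_R$ of the random tuple from Lemma~\ref{lem:cover}, and form the random set of labels
\[
S=\big\{(\Pi_1|_{U_1},\ldots,\Pi_R|_{U_R}):(U_1,\ldots,U_R)\in\cU\big\}\,.
\]
It has $|\cU|$ elements, and it contains each label with probability $p^{-\nu^*}=|\cU|/m$. The entry of $\Pi_i|_U$ at a point $a$ does not depend on the plane $U$ through $a$. So at most $p^{dR}$ tuples $\be$ occur in the positive examples of the labels in $S$. By~\eqref{eq:tuples} and~\eqref{eq:range},
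\[
f(S)\le p^{dR}\,2^\ell Q\le4R\nu\,2^{-d^2}\cdot w|\cU|\,.
\]
Draw $J=\ceil{(m/|\cU|)\ln m}\le2(m/|\cU|)\ln m$ such sets independently. The expected number of labels that lie in none of them is $m(1-|\cU|/m)^J<1$, so some outcome covers all labels. Assign each label to the first set that contains it. This gives a partition into parts of size $2^{O(d^{13})}$, whose values of $f$ sum to at most $8R\nu\,2^{-d^2}W\ln m$. By Proposition~\ref{prop:upper}, there is a binary tree of cost at most
\[
n+O(d^{13})\,W+O\big(R\nu\,2^{-d^2}\log^2m\big)\,W\,.
\]
Since $n\le W$ and $R\nu\log^2m=2^{O(d)}$, this is $O(d^{13})\,W$.

\paragraph{Unsatisfiable formulas.}
Let $S$ be a nonempty set of at most $2^b$ labels. For $i\in[R]$, let $S_i$ be the set of their $i$-th components, and let $M_i$ be the matrix that Lemma~\ref{lem:spectral} gives for $S_i$. The rows of $M=M_1\otimes\dots\otimes M_R$ are indexed by $S_1\times\dots\times S_R\supseteq S$, and
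\[
\|M\|^2\le(1-d^{-9})^{2R}(rt)^R\le2^{-2d^2}(rt)^R\,.
\]
For $\be\in\cE^R$, let $k_{\be}$ be the number of labels $\bu\in S$ with $M(\bu,\be)=1$. Let $\mathbf 1_S$ be the indicator vector of $S$. Property (i) and the bound on the norm give
\[
\sum_{\be}k_{\be}\ge\Big(1-\frac RN\Big)r^R|S|\,,\qquad
\sum_{\be}k_{\be}^2=\|M^{\top}\mathbf 1_S\|_2^2\le2^{-2d^2}(rt)^R|S|\,.
\]
By property (ii), the labels counted by $k_{\be}$ have distinct sequences of types. The number of their distinct hash values is at least $k_{\be}$ minus the number of colliding pairs. On average over $\omega$, it is thus at least $k_{\be}-k_{\be}^2/Q$. Each such value $y$ gives an example $(\be,\omega,y)$ with a positive label in $S$. Using~\eqref{eq:range}, we obtain
\[
f(S)\ge2^\ell\sum_{\be}\Big(k_{\be}-\frac{k_{\be}^2}{Q}\Big)\ge\Big(1-\frac RN-2^{-d^2}\Big)w|S|\ge\frac{w|S|}{2}\,.
\]
By Proposition~\ref{prop:lower}, every tree has cost at least $bW/2$. This completes the proof of Theorem~\ref{thm:gap}. \qed

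\end{document}
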